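\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Nor}{\operatorname{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Sharp normal approximation for linear statistics]{Sharp rates of normal approximation for linear statistics of Haar unitary matrices}
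\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear eigenvalue statistics of a Haar unitary $n\times n$ matrix for nonconstant real test functions with Fourier coefficients $O(|j|^{-\kappa})$, $\kappa>1$. We determine the worst-case order of the Wasserstein distance to the normal law with the same mean and variance. It is $n^{-(2\kappa-2)/(3-2\kappa)}$ for $\kappa\le 7/6$, $n^{3-3\kappa}$ for $7/6<\kappa<2$, $n^{-3}\log n$ for $\kappa=2$, and $n^{1-2\kappa}$ for $\kappa>2$. As a consequence, the distance to the limiting normal law is $O(n^{2-2\kappa})$, which is optimal. For $\kappa>3/2$ the same upper bounds hold in total variation, with constants depending on the test function. For $\kappa\le 3/2$ convergence in total variation can fail.
\end{abstract}

\maketitle

\section{Introduction}

Let $e^{i\theta_1},\dots,e^{i\theta_n}$ be the eigenvalues of a random matrix whose law is Haar measure on the unitary group $\mathrm U_n$. For a real function $f$ of mean zero on the circle $\T$, denote by $\cL_n$ the law of the linear statistic $S_n(f)=f(\theta_1)+\dots+f(\theta_n)$. If $\sigma^2=\sum_j|j||\hat f(j)|^2$ is finite, then $\cL_n$ tends weakly to $\Nor(0,\sigma^2)$ (see \cite{DE}). D\"obler and Stolz \cite{DS} quantified this for test functions with $\hat f(j)=O(|j|^{-\kappa})$, $\kappa>1$. They truncated the Fourier series, applied a multivariate CLT for traces of powers, and obtained the bound $O(n^{-(\kappa-1)/(\kappa+5/2)})$ in Wasserstein distance.

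For trigonometric polynomials the convergence is super-exponential, by a theorem of Johansson \cite{J}. The dependence on the degree has since been studied in \cite{Webb,JL,CJL}. Inserting Theorem 1.5 or Proposition 1.2 of Johansson and Lambert \cite{JL} into the truncation argument raises the exponent of \cite{DS} to $(\kappa-1)/(\kappa+1/2)$, or to any number below $(\kappa-1)/2$, respectively. We know of no better rates for this class in the literature. For the sine process, Bufetov \cite{Buf} has used the Borodin--Okounkov formula to prove a logarithmic rate in Kolmogorov distance for Sobolev test functions, and a polynomial rate for holomorphic ones. Bradinoff and Duits \cite{BD} treat the borderline case $\kappa=1$, where they split off the exact variance and, under an additional hypothesis, bound the higher cumulants uniformly in $n$. For rates in total variation for $\beta$-ensembles on the line, see \cite{AHMP}.

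In this paper we find the optimal rates for every $\kappa>1$. The distance from $\cL_n$ to $\Nor(0,\sigma^2)$ turns out to be $O(n^{2-2\kappa})$. This is attained, but only because the variance $\sigma_n^2$ of $\cL_n$ differs from $\sigma^2$. Our main result therefore concerns the finer question of how far $\cL_n$ is from $\Nor(0,\sigma_n^2)$. We prove matching upper and lower bounds for the worst case over the class of test functions. For $\kappa>7/6$ the worst case is governed by the third cumulant. For $\kappa<7/6$ a different obstruction dominates: there are test functions, depending on $n$, for which $S_n(f)$ is concentrated near a lattice. We construct them from character sums over finite fields. Finally, we show that convergence in total variation holds for all functions of the class if and only if $\kappa>3/2$.

We treat the unitary group only. Section \ref{setup} fixes notation and collects the results that we quote. Section \ref{rates} contains the main theorem and the proof of the upper bound. As in \cite{JL,CJL,Buf}, we work with the characteristic function and use the Borodin--Okounkov formula near the origin. The lower bounds are proven in Section \ref{lower}, and total variation is the subject of Section \ref{tv}.

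\section{Set-up and background}\label{setup}

We identify $\T$ with $\R/2\pi\Z$. Fourier coefficients $\hat f(j)$, convolutions and the norms $\|\cdot\|_p$ on $\T$ refer to the probability measure $dx/2\pi$. We write $S_n(w)=\sum_k w(\theta_k)$ for any function $w$ on $\T$. For $\kappa>1$ and $N\ge 1$ (possibly $N=\infty$) put
$$\|w\|_{(\kappa)}=\sup_{j\ne0}|j|^\kappa|\hat w(j)|,\qquad V_N(w)=\sum_{j\in\Z}\min(|j|,N)\,|\hat w(j)|^2 .$$
For $K\ge1$, let $\cF=\cF(\kappa,K)$ be the set of real continuous functions $f$ with
$$\hat f(0)=0,\qquad \|f\|_{(\kappa)}\le K,\qquad \sigma^2:=V_\infty(f)\ge1 .$$
After subtracting its mean and rescaling, every nonconstant test function admitted in \cite{DS} belongs to some $\cF(\kappa,K)$.

\begin{prop}\label{weyl}
Listed in random order, the angles $\theta_1,\dots,\theta_n$ have a joint density proportional to $\prod_{k<l}|e^{i\theta_k}-e^{i\theta_l}|^2$. In particular, each of them is uniformly distributed. For bounded measurable $w$,
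$$\E\prod_{k=1}^n w(\theta_k)=\det\mathsf T_n(w),\qquad \mathsf T_n(w):=(\hat w(k-l))_{k,l=1}^n .$$
For $f\in\cF$, the variable $S_n(f)$ is centered and has variance $\sigma_n^2:=V_n(f)$.
\end{prop}

\begin{proof}
See \cite[(1.1), (2.5)]{JL} and \cite[Thm.\ 2.1]{DE}.
\end{proof}

Let $\cB$ be the space of complex functions $a$ for which
$$\|a\|_\cB=\sum_j|\hat a(j)|+V_\infty(a)^{1/2}$$
is finite. Young's inequality and $|j|^{1/2}\le|k|^{1/2}+|j-k|^{1/2}$ show that $\|ab\|_\cB\le\|a\|_\cB\|b\|_\cB$. Define $a^\circ\in\cB$ by $\widehat{a^\circ}(j)=-\sgn(j)\hat a(j)$, and set $\lambda(x)=\max(x-n,0)$.

\begin{prop}\label{BO}
Let $a\in\cB$ with $\hat a(0)=0$. Put $b_\pm=\exp(\pm a^\circ)$, and consider the operators
$$\mathsf B_\pm=\big(\hat b_\pm(\pm(n+k+l-1))\big)_{k,l\ge1},\qquad \mathsf R(a)=\mathsf B_+\mathsf B_-$$
on $\ell^2$. Then
$$\E e^{S_n(a)}=\exp\Big(\sum_{j\ge1}j\,\hat a(j)\hat a(-j)\Big)\det(I-\mathsf R(a)).$$
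If $a$ is real, then $\E e^{S_n(a)}\le\exp(V_\infty(a)/2)$.
\end{prop}

\begin{proof}
The identity is due to Geronimo and Case \cite{GC} and to Borodin and Okounkov \cite{BO}. For this version see \cite{BW} or \cite[Thm.\ 1.7]{CJL}. For the inequality see \cite[Lemma 2.3]{JL}.
\end{proof}

The Hilbert--Schmidt norms and the trace of these operators are
\begin{equation}\label{HS}
\|\mathsf B_\pm\|_{\rm HS}^2=\sum_j\lambda(j)|\hat b_\pm(\pm j)|^2,\qquad \tr\mathsf R(a)=\sum_j\lambda(j)\,\hat b_+(j)\,\hat b_-(-j),
\end{equation}
and the trace norm satisfies $\|\mathsf R(a)\|_{\tr}\le\|\mathsf B_+\|_{\rm HS}\|\mathsf B_-\|_{\rm HS}$.

The next two results will serve to construct examples.

\begin{prop}\label{katz}
Let $p$ be a prime, $d\ge2$ an integer and $Q=p^d-1$. There are $x_1,\dots,x_p\in\T$ such that $|\sum_{l=1}^pe^{ijx_l}|\le d\sqrt p$ for every integer $j$ not divisible by $Q$.
\end{prop}

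\begin{proof}
Katz \cite{Katz} proved that $|\sum_{l\in\mathbb F_p}\chi(l-\zeta)|\le(d-1)\sqrt p$ whenever $\mathbb F_{p^d}=\mathbb F_p(\zeta)$ and $\chi$ is a nontrivial character of $\mathbb F_{p^d}^\times$. Take $\chi$ of order $Q$, put $e^{ix_l}=\chi(l-\zeta)$, and apply the estimate to $\chi^j$. This use of Katz's theorem is due to Andersson \cite{And}.
\end{proof}

\begin{prop}\label{IM}
There is a probability measure $\mu$ on $\T$, supported by a closed Lebesgue null set, with $\hat\mu(j)=O(|j|^{-1/2})$.
\end{prop}

\begin{proof}
This is a special case of the theorem of Iva\v sev-Musatov, see \cite{Kor}.
\end{proof}

The Wasserstein distance $\dW(\mu,\nu)$ of two laws on $\R$ is the supremum of $|\int g\,d\mu-\int g\,d\nu|$ over $1$-Lipschitz functions $g$. It equals the $L^1$ distance of the distribution functions. We also write $\dTV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

Let $\omega$ be the probability density proportional to $(\sin(x/4)/x)^4$, and put $\omega_T(x)=T\omega(Tx)$. Then $\omega$ has a finite first absolute moment, and its Fourier transform vanishes outside $[-1,1]$. Let $\mu$ be a finite signed measure with finite first absolute moment, and let $\tilde\mu(t)=\int e^{itx}\mu(dx)$. Cauchy--Schwarz with the weight $1+x^2$ and Plancherel's theorem give, for $T\ge1$ and an absolute constant $C$,
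\begin{equation}\label{smooth}
\int_\R|\mu*\omega_T|\,dx\le C\Big(\int_{-T}^T\big(|\tilde\mu|^2+|\tilde\mu'|^2\big)\,dt\Big)^{1/2}.
\end{equation}

\section{Rates of convergence in Wasserstein distance}\label{rates}

For $n\ge2$ define
$$r_n=\begin{cases}
n^{-(2\kappa-2)/(3-2\kappa)},&1<\kappa\le7/6,\\
n^{3-3\kappa},&7/6<\kappa<2,\\
n^{-3}\log n,&\kappa=2,\\
n^{1-2\kappa},&\kappa>2.
\end{cases}$$
To separate the contributions to this rate, we put
$$H_n=\sum_{j=1}^nj^{1-\kappa},\qquad \rho_n=n^{1-2\kappa}H_n,\qquad \tau_n=n^{-2\kappa}H_n^2,$$
and we let $\ell_n=n^{-(2\kappa-2)/(3-2\kappa)}$ if $\kappa<3/2$ and $\ell_n=0$ otherwise. Then $r_n$ has the same order as $\rho_n+\ell_n$. Since $n^{2-\kappa}\le H_n\le n$ and $1\le H_n=o(n)$, we have
\begin{equation}\label{orders}
\max(n^{4-4\kappa},n^{-2\kappa})\le\tau_n\le\rho_n\le n^{2-2\kappa},\qquad \tau_n=o(\rho_n).
\end{equation}
Finally, write
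$$\delta_n(f)=\dW\big(\cL_n,\Nor(0,\sigma_n^2)\big),\qquad \gamma_n=\E S_n(f)^3,\qquad f_\kappa(x)=2\sum_{j\ge1}j^{-\kappa}\cos jx .$$

\begin{theorem}\label{main}
Let $\kappa>1$, $K\ge1$ and $\cF=\cF(\kappa,K)$. There are $c,C>0$, depending only on $\kappa$ and $K$, such that the following holds.
\begin{enumerate}
\item[(a)] For all $f\in\cF$ and $n\ge2$ we have $\delta_n(f)\le Cr_n$. More precisely, $|\gamma_n|\le C\rho_n$ and
$$\Big|\,\delta_n(f)-\frac{2}{3\sqrt{2\pi e}}\,\frac{|\gamma_n|}{\sigma_n^2}\Big|\le C(\tau_n+\ell_n).$$
\item[(b)] For all large $n$ we have $\sup_{f\in\cF}\delta_n(f)\ge c\,r_n$. If $\kappa>7/6$, then already $\delta_n(f_\kappa)\ge c\,r_n$ for all large $n$.
\item[(c)] For every positive sequence $\varepsilon_n\to0$ there is an $f\in\cF$, independent of $n$, with $\limsup_n\delta_n(f)/(\varepsilon_nr_n)=\infty$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{limit}
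Let $\kappa>1$ and $K\ge 1$. Uniformly in $f\in\cF(\kappa,K)$,
$$\dW\big(\cL_n,\Nor(0,\sigma^2)\big)=\sqrt{\frac2\pi}\;\frac1\sigma\sum_{j>n}(j-n)|\hat f(j)|^2+O(r_n)=O(n^{2-2\kappa}).$$
For $f=f_\kappa$ the distance is asymptotic to a positive multiple of $n^{2-2\kappa}$.
\end{cor}

\begin{remark}
The exponent $(\kappa-1)/(\kappa+5/2)$ of \cite{DS} is thus multiplied by $2\kappa+5$, under the same hypothesis. For $f\in C^\infty(\T)$ the distance decays faster than every power of $n$. For $\kappa\le7/6$ the functions by which we prove (b) depend on $n$. For a fixed function in this range, our lower bound is (c).
\end{remark}

In the rest of this section $f\in\cF$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\kappa$, $K$ and, where it occurs, the parameter $\alpha$, and so does the meaning of ``$n$ large''. We will use that
\begin{equation}\label{basic}
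\sigma\le\|f\|_\cB\le C,\qquad 0\le\sigma^2-\sigma_n^2\le Cn^{2-2\kappa},\qquad \max_{k\ge1}|\hat f(k)|\ge c .
\end{equation}
The last bound follows from $1\le\sigma^2\le J(J+1)\max_k|\hat f(k)|^2+CJ^{2-2\kappa}$ with $J$ a large constant. It implies $\sigma_n\ge c$ for all $n$. Hence it suffices to prove (a) for large $n$, and we assume from now on that $n$ is large, in particular that $\sigma_n^2\ge1/2$.

We compare $\varphi_n(t)=\E e^{itS_n(f)}$ with its Edgeworth approximation, setting
$$\psi_n(t)=e^{-\sigma_n^2t^2/2}\Big(1+\frac{\gamma_n}{6}(it)^3\Big),\qquad \Delta=\varphi_n-\psi_n,\qquad \Psi(t)=\frac{\Delta(t)}t .$$
Three ranges of $t$ require three different arguments. We begin near the origin.

\begin{lemma}\label{small}
With $m(j,l)=\min(j,n)+\min(l,n)-\min(j+l,n)\ge0$ we have
\begin{equation}\label{gamma}
\gamma_n=6\operatorname{Re}\sum_{j,l\ge1}m(j,l)\,\hat f(j)\hat f(l)\overline{\hat f(j+l)},
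\end{equation}
and $|\gamma_n|\le C\rho_n$. There is $c_0=c_0(\kappa,K)>0$ such that, for real $|t|\le c_0\log n$,
$$|\Delta(t)|+|\Delta'(t)|+|\Psi(t)|+|\Psi'(t)|\le C\tau_ne^{-t^2/5}.$$
\end{lemma}

\begin{proof}
We apply Proposition \ref{BO} to $a=zf$ with $z$ complex, and write $u=f^\circ$. If $j_1+\dots+j_k=j\ne0$, then some $|j_i|$ is at least $|j|/k$. Hence
$$\sum_{j_1+\dots+j_k=j}|\hat u(j_1)\cdots\hat u(j_k)|\le C^k|j|^{-\kappa}.$$
It follows that $|\hat b_\pm(j)|\le C|z|e^{C|z|}|j|^{-\kappa}$ for $j\neq 0$, and by \eqref{HS},
\begin{equation}\label{trnorm}
\|\mathsf R(zf)\|_{\tr}\le C|z|^2e^{C|z|}n^{2-2\kappa}.
\end{equation}
The same estimate allows us to expand both exponentials in the trace in \eqref{HS} and to rearrange. We get $\tr\mathsf R(zf)=\sum_{k\ge2}A_kz^k/k!$ with
$$A_k=\sum_{j_1+\dots+j_k=0}\hat u(j_1)\cdots\hat u(j_k)\,\Lambda,\qquad
\Lambda=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\lambda\Big(\sum_{i\in I}j_i\Big).$$
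Only nonzero $j_i$ contribute. In terms of the difference operators $\nabla_jg=g(\cdot+j)-g$, we have $\Lambda=(\nabla_{j_1}\cdots\nabla_{j_k}\lambda)(0)$.

For $k=2$ we find $A_2=\sum_j\lambda(|j|)|\hat f(j)|^2=\sigma^2-\sigma_n^2$. For $k=3$ and $j,l\ge1$, note that $m(j,l)=\lambda(j+l)-\lambda(j)-\lambda(l)$. The triple $(j,l,-j-l)$ therefore contributes $-m(j,l)\hat f(j)\hat f(l)\overline{\hat f(j+l)}$, and its negative contributes the complex conjugate. The entry of exceptional sign has three possible positions, so $-A_3$ is the right hand side of \eqref{gamma}.

We now bound $A_k$ for $k\ge3$. By symmetry, at the cost of a factor $k^3$, we may assume that $|j_1|\ge|j_2|\ge|j_3|\ge|j_i|$ for $i>3$. Put $q=|j_2|$ and $p=|j_3|$. We need three facts.
\begin{enumerate}
\item[(i)] $|\Lambda|\le2^{k-1}|j_i|$ for every $i$, because $\lambda$ is $1$-Lipschitz.
\item[(ii)] If $\Lambda\ne0$, then $q>n/k$. Indeed, the $j_i$ add up to zero, so up to sign every subset sum is one that omits $j_1$. Its modulus is thus less than $kq$.
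\item[(iii)] If $k\ge4$, $\Lambda\ne0$ and $p<n/k$, then $|q-n|\le kp$. To see this, put $g=\nabla_{j_3}\cdots\nabla_{j_k}\lambda$, so that $\Lambda=g(j_1+j_2)-g(j_1)-g(j_2)+g(0)$. These four terms involve only values of $\lambda$ within distance $kp$ of $0$, $-j_2$, $j_2$ and $0$, respectively. If $|q-n|>kp$, then $\lambda$ is affine on each of these intervals. As $g$ is a difference of order at least two, all four terms then vanish.
\end{enumerate}
The index $j_1$ is determined by the others, and $|\hat u(j_1)\hat u(j_2)|\le K^2q^{-2\kappa}$. Note also that $H_q\le\max(1,q/n)H_n$. For $k=3$, facts (i) and (ii) give
$$|A_3|\le C\sum_{q>n/3}q^{-2\kappa}H_q\le C\rho_n .$$
For $k\ge4$ and fixed $p$, the sum of $q^{-2\kappa}$ over the admissible $q$ is at most $C^kp\max(p,n)^{-2\kappa}$. This follows from (ii) and (iii) if $p<n/k$, and from $q\ge p$ otherwise. Using (i) with $i=4$ and summing freely over $j_5,\dots,j_k$, we obtain
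$$|A_k|\le C^k\sum_{p\ge1}\frac{p^{1-\kappa}H_p}{\max(p,n)^{2\kappa}}
\le C^k\Big(n^{-2\kappa}H_n^2+\frac{H_n}{n}\sum_{p>n}p^{2-3\kappa}\Big)\le C^k\tau_n,$$
where the last step uses $n^{2-\kappa}\le H_n$.

If $\|\mathsf R\|_{\tr}\le1/2$, then $|\log\det(I-\mathsf R)+\tr\mathsf R|\le\|\mathsf R\|_{\tr}^2$. So by \eqref{orders} and \eqref{trnorm}, if $c_0$ is small enough, then for complex $|z|\le2c_0\log n$,
$$\E e^{zS_n(f)}=\exp\Big(\frac{\sigma_n^2z^2}2-\frac{A_3z^3}6+\epsilon(z)\Big),\qquad |\epsilon(z)|\le C\tau_n|z|^4e^{C|z|}\le1,$$
and also $|A_3z^3|\le1$. This identifies $-A_3$ with $\gamma_n$. Since $\gamma_n^2\le C\rho_n^2\le C\tau_n$, it also gives
$$|\Delta(t)|\le C\tau_n|t|^4e^{C|t|}\,\big|e^{-\sigma_n^2t^2/2}\big|$$
for complex $|t|\le2c_0\log n$. The functions $\Delta$ and $\Psi$ are entire, and Cauchy's estimate on discs of radius $1$ completes the proof.
\end{proof}

Beyond a multiple of $\log n$, the bound \eqref{trnorm} is no longer small. In the next range we give the high frequencies of $f$ a complex parameter of their own and interpolate.

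\begin{lemma}\label{middle}
For $c_0\log n\le t\le\log^2n$ we have $|\varphi_n(t)|\le Ce^{-c\log^2n}$.
\end{lemma}

\begin{proof}
Let $g$ be the Fourier partial sum of $f$ of order $m=\lfloor\sqrt n\rfloor$, and let $h=f-g$. With $\nu=(\kappa-1)/2$ we have $\|h\|_\cB\le Cn^{-\nu}$ and $V_\infty(g)\ge1/2$. The entire function
$$G(z)=\E\exp\big(itS_n(g)+zS_n(h)\big)$$
satisfies $G(it)=\varphi_n(t)$. The inequality in Proposition \ref{BO} shows that $|G(z)|\le C$ for $|z|\le n^\nu$.

Fix a constant $C_1\ge\|f\|_\cB$ and let $|z|\le e^{-C_1t}$. We apply the identity in Proposition \ref{BO} to $a=itg+zh$. The trigonometric polynomials $P_\pm=\sum_{k\le m}(\pm itg^\circ)^k/k!$ have degree at most $n$. So by \eqref{HS},
$$\|\mathsf B_\pm\|_{\rm HS}\le\|b_\pm-P_\pm\|_\cB\le e^{C_1t}\big(e^{|z|\|h\|_\cB}-1\big)+2^{-m}e^{2C_1t}\le C .$$
Thus $|\det(I-\mathsf R(a))|\le\exp\|\mathsf R(a)\|_{\tr}\le C$. As $g$ and $h$ have disjoint spectra, the factor in front of the determinant is $\exp(-t^2V_\infty(g)/2+z^2V_\infty(h)/2)$. Hence $|G(z)|\le Ce^{-t^2/4}$ for $|z|\le e^{-C_1t}$.

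Hadamard's three circles theorem now yields $|G(it)|\le Ce^{-\vartheta t^2/4}$, where
$$\vartheta=\frac{\nu\log n-\log t}{\nu\log n+C_1t}\ge\frac{c\log n}{t}.$$
Since $t\ge c_0\log n$, the claim follows.
\end{proof}

For still larger $t$ we use the function $D(t)=V_n(e^{itf})^{1/2}$. Part (a) of the next lemma is a form of the Hadamard bound used in \cite{J}. The first step in the proof of (c) follows the way in which the phase of a circle-valued $H^{1/2}$ map is estimated in \cite{BBM}.

\begin{lemma}\label{large}
\begin{enumerate}
\item[(a)] For real $t$ we have $|\varphi_n(t)|\le e^{-D(t)^2/2}$.
\item[(b)] The function $D$ is even and subadditive, and $D(t)\le\sigma|t|$.
\item[(c)] Let $0<\alpha<1$ with $\alpha\le2\kappa-2$. Put $\beta=(1-\alpha)/\alpha$ and $T=n^{1/\beta}$. Then
$$D(t)^2\ge c\min\{t,(T/t)^\beta\}\qquad\text{for }t\ge C .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=e^{itf}$ and $\mathsf T=\mathsf T_n(w)$. Since $\sum_j|\hat w(j)|^2=1$, we have $\tr\mathsf T^*\mathsf T=n-V_n(w)$. Applying $x\le e^{x-1}$ to the eigenvalues of $\mathsf T^*\mathsf T$ proves (a).

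By Parseval's identity, for every $v\in L^2(\T)$,
$$V_n(v)=\frac12\iint|v(x+y)-v(x)|^2\,\Big|\sum_{k=1}^ne^{iky}\Big|^2\,\frac{dx\,dy}{4\pi^2}.$$
For real $s$, the function $t\mapsto|e^{its}-1|$ is even, subadditive and at most $|ts|$. So (b) follows from Minkowski's inequality.

For (c), suppose for a moment that $f$ is a trigonometric polynomial. Taking the $k$-th Fourier coefficient of $itf'=w'\overline w$, for $k\ge1$, gives
$$tk|\hat f(k)|\le\sum_j|j|\,|\hat w(j)|\,|\hat w(j-k)|\le V_\infty(w)^{1/2}\big(V_\infty(w)+k\big)^{1/2}\le V_\infty(w)+k .$$
The inequality between the outer terms extends to $f\in\cF$ by approximation in $\cB$. By \eqref{basic}, it implies $V_\infty(w)\ge ct-1$.

Next, as $|\hat f(j)|^2\le K^2|j|^{-2-\alpha}$ and $\alpha<1$,
$$\|w(\cdot+y)-w\|_2^2\le t^2\|f(\cdot+y)-f\|_2^2\le Ct^2|y|^{1+\alpha}.$$
With $y=1/M$ this gives $\sum_{M\le|j|\le2M}|j||\hat w(j)|^2\le Ct^2M^{-\alpha}$. Summing over $M=N,2N,4N,\dots$, we obtain
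$$V_N(w)\ge ct-1-Ct^2N^{-\alpha}.$$
Choose $N=\max(n,C_2t^{1/\alpha})$ with $C_2$ a large constant. Then $V_N(w)\ge ct$ for $t\ge C$. The claim follows, because $V_n(w)\ge(n/N)V_N(w)$ and $nt^{1-1/\alpha}=(T/t)^\beta$.
\end{proof}

The pointwise bound in Lemma \ref{large} gives no decay when $t$ is comparable to $T$. To reach $T$ without losing a logarithm, we show that $D$ is small only on a sparse set. A similar separation argument is used for small ball probabilities in \cite{RV}.

\begin{lemma}\label{tail}
With $\alpha$ and $T$ as in Lemma \ref{large}(c),
$$\int_{c_0\log n\le|t|\le T}\big(|\Delta(t)|^2+|\Delta'(t)|^2\big)\frac{dt}{t^2}\le\frac C{T^2}.$$
\end{lemma}

\begin{proof}
By symmetry we consider $t>0$ only. The contribution of $\psi_n$ is at most $Ce^{-c\log^2n}\le CT^{-2}$, so we may replace $\Delta$ by $\varphi_n$. Put $\varphi^*(t)=\max_{[t,t+1]}|\varphi_n|\le1$. Since $|\varphi_n''|\le\sigma^2$, Taylor's formula with increment $\varphi^*(t)^{1/2}$ gives
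$$|\varphi_n(t)|^2+|\varphi_n'(t)|^2\le C\varphi^*(t).$$
Lemma \ref{middle} therefore settles the range $t\le\log^2n-1$.

On the remaining range, parts (a) and (b) of Lemma \ref{large} give $\varphi^*(t)\le Ce^{-D(t)^2/4}$, and part (c) gives
$$t^{-2}e^{-D(t)^2/8}\le e^{-ct}+t^{-2}e^{-c(T/t)^\beta}\le CT^{-2}.$$
It remains to show that $\int_0^Te^{-D(t)^2/8}dt\le C$.

For $L\ge1$ let $E_L=\{t\in[0,T]:D(t)^2\le L\}$. If $s>0$ is the distance between two points of $E_L$, then $D(s)^2\le4L$ by (b). By (c), either $s\le CL$ or $s\ge cTL^{-1/\beta}$. Cover $[0,T]$ by at most $CL^{1/\beta}$ intervals that are too short for the second alternative. Each of them meets $E_L$ in a set of diameter at most $CL$. Thus $E_L$ has measure at most $CL^{1+1/\beta}$, and the integral is bounded by $C\sum_{L\ge1}L^{1+1/\beta}e^{-(L-1)/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
If $\kappa<3/2$, take $\alpha=2\kappa-2$, so that $1/T=\ell_n$. Otherwise choose $\alpha\in(0,1)$ such that $T=n^{2\kappa}$. In both cases $1/T\le\tau_n+\ell_n$.

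Let $F_n$ be the distribution function of $\cL_n$ and $\Phi$ that of $\Nor(0,1)$. Let $\cG_n$ be the signed measure with Fourier transform $\psi_n$. Its distribution function is
\begin{equation}\label{edge}
G_n(x)=\Phi(x/\sigma_n)-\frac{\gamma_n}{6\sigma_n^3}\,\Phi'''(x/\sigma_n).
\end{equation}
The function $F_n-G_n$ has total variation at most $C$, so convolution with $\omega_T$ changes it by at most $C/T$ in $L^1(\R)$. Its Fourier transform is $i\Psi$. For $|t|\ge1$ we have $|\Psi|^2+|\Psi'|^2\le C(|\Delta|^2+|\Delta'|^2)/t^2$. Hence \eqref{smooth} and Lemmas \ref{small} and \ref{tail} give
$$\int_\R|F_n-G_n|\,dx\le C(\tau_n+1/T)\le C(\tau_n+\ell_n).$$
Since $\int|\Phi'''|=4\Phi'(1)=4/\sqrt{2\pi e}$, the last term of \eqref{edge} has $L^1$ norm $2|\gamma_n|/(3\sqrt{2\pi e}\,\sigma_n^2)$. This proves the displayed estimate in (a). Together with $|\gamma_n|\le C\rho_n$ and \eqref{orders}, it yields $\delta_n(f)\le Cr_n$.
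\end{proof}

\begin{proof}[Proof of Corollary \ref{limit}]
The Wasserstein distance between $\Nor(0,\sigma_n^2)$ and $\Nor(0,\sigma^2)$ is $\sqrt{2/\pi}\,(\sigma-\sigma_n)$, and
$$\sigma-\sigma_n=\frac{\sigma^2-\sigma_n^2}{2\sigma}+\frac{(\sigma-\sigma_n)^2}{2\sigma}=\frac1\sigma\sum_{j>n}(j-n)|\hat f(j)|^2+O(n^{4-4\kappa}).$$
Now use Theorem \ref{main}(a), \eqref{orders} and $r_n=o(n^{2-2\kappa})$. For $f=f_\kappa$ the sum is asymptotic to $n^{2-2\kappa}/((2\kappa-1)(2\kappa-2))$.
\end{proof}

\section{Optimality of the rates}\label{lower}

For small $\kappa$ we need test functions that are very close to a staircase with equal steps, and that still have the prescribed Fourier decay. Let $s(x)=\sgn\sin x$, so that $\hat s(0)=0$ and $|\hat s(j)|\le1/|j|$. Let $\Theta=s*s$, an even triangle wave with $\hat\Theta(1)\ne0$ and $\Theta(x-\pi)=-\Theta(x)$.

We approximate $\Theta$ by a staircase whose steps are placed according to Proposition \ref{katz}. The steps near the turning points of $\Theta$ are smoothed more than the others. This avoids the logarithmic factor that the sharp change of sign would otherwise cost.

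\begin{lemma}\label{stair}
Let $1<\kappa<3/2$ and $0<\varepsilon<1$. There is $B=B(\kappa,\varepsilon)\ge1$ with the following property. For every large $n$ there are an integer $p\in[B/\ell_n,2B/\ell_n]$, a step function $u:\T\to p^{-1}\Z$ and a smooth real function $v$ of mean zero such that
$$\|v-u\|_1\le\frac{\varepsilon}{np},\qquad \|v-\Theta\|_{(\kappa)}\le\varepsilon .$$
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $\kappa$, and $B$ will be fixed at the end. Let $p$ be a prime in $[B/\ell_n,2B/\ell_n]$, and put $N=3np/\varepsilon$. As $p$ grows like a power of $n$, we can fix $d=d(\kappa)$ such that $Q=p^d-1$ satisfies $N^4/Q\to0$.

Take $x_1,\dots,x_p$ from Proposition \ref{katz}. A common rotation does not affect the bound stated there, and the mean of $|\sin x|^{-1/2}$ over $\T$ is less than $2$. We may therefore assume that $p^{-1}\sum_l|\sin x_l|^{-1/2}\le2$. Let $h_l=N^{-1}|\sin x_l|^{-1/2}$, let $Z$ have law $\Nor(0,2)$, and define
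$$u(x)=\frac1p\sum_{l=1}^ps(x_l)\,s(x-x_l),\qquad v(x)=\frac1p\sum_{l=1}^ps(x_l)\,\E\,s(x-x_l-h_lZ).$$
From $\|s(\cdot-y)-s\|_1\le|y|$ and $\E|Z|\le\sqrt2$ we get $\|v-u\|_1\le3/N$, which is the first claim.

For $j\ge1$ put $\xi=j/N$ and $W_\xi(x)=s(x)\exp(-\xi^2/|\sin x|)$, with the value $0$ where $\sin x=0$. Then
$$\hat v(j)=\hat s(j)Y_j,\qquad Y_j=\frac1p\sum_{l=1}^pW_\xi(x_l)e^{-ijx_l}.$$
Since $\hat\Theta(j)=\hat s(j)^2$, it suffices to show that $j^{\kappa-1}|Y_j-\hat s(j)|\le\varepsilon$ for all $j\ge1$. For $j>Q/2$ and large $n$ this follows from $|Y_j|\le e^{-\xi^2}\le N^2/j^2$ and $|\hat s(j)|\le1/j$.

The function $W_\xi$ is odd and smooth, has total variation at most $4$, and satisfies $|W_\xi'|\le\xi^{-2}\sup_{y>0}y^2e^{-y}\le\xi^{-2}$. Therefore $\hat W_\xi(0)=0$ and $|\hat W_\xi(k)|\le1/|k|$. Moreover, by Cauchy--Schwarz and Parseval,
\begin{equation}\label{Wtail}
\sum_{|k|\ge M}|\hat W_\xi(k)|\le C\xi^{-2}M^{-1/2}\qquad(M\ge1).
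\end{equation}
Taking $M=1$, we see that $\sum_k|\hat W_\xi(k)|\le C\xi^{-2}$. If $\xi<1$, the choice $M=\xi^{-4}$ bounds the same sum by $C(1+\log(1/\xi))$. So for all $\xi>0$ it is at most $C\xi^{1-\kappa}$.

Now let $j\le Q/2$ and insert the Fourier series of $W_\xi$ into $Y_j$. The frequency $k=j$ contributes $\hat W_\xi(j)$. The other $k\equiv j\pmod Q$ have $|k|\ge Q/2$ and are covered by \eqref{Wtail}. To all remaining $k$ we apply Proposition \ref{katz}. The result is
$$j^{\kappa-1}|Y_j-\hat s(j)|\le j^{\kappa-1}|\hat W_\xi(j)-\hat s(j)|+CN^2Q^{-1/2}+Cp^{-1/2}N^{\kappa-1}.$$
The first term is at most $2j^{\kappa-2}$. For fixed $j$ it tends to zero as $n\to\infty$, by dominated convergence. Hence it tends to zero uniformly in $j$. The second term tends to zero as well. The third equals
$$C(3n/\varepsilon)^{\kappa-1}p^{\kappa-3/2}\le C(3/\varepsilon)^{\kappa-1}B^{\kappa-3/2},$$
because $\ell_n^{3/2-\kappa}=n^{1-\kappa}$. This is at most $\varepsilon/2$ if $B$ is large enough.
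\end{proof}

Let $X$ be the Banach space of real continuous $f$ with $\hat f(0)=0$ and $|j|^\kappa\hat f(j)\to0$, with the norm $\|\cdot\|_{(\kappa)}$. Trigonometric polynomials are dense in $X$, and translations act continuously on it.

\begin{prop}\label{open}
Let $1<\kappa<3/2$ and let $O\subset X$ be open and nonempty. There is $c=c(\kappa,O)>0$ such that $\sup_{f\in O}\delta_n(f)\ge c\,\ell_n$ for all large $n$.
\end{prop}

\begin{proof}
The functions $x\mapsto\Theta(kx-y)$, with $k\ge1$ and $y\in\T$, belong to $X$. Integrating them in $y$ against $\cos(y-y_0)$ produces a nonzero multiple of $\cos(kx-y_0)$. So their rational linear combinations are dense in $X$. Signs can be absorbed in $y$, and terms may be repeated. Hence $O$ contains a nonzero function $g=\Pi\Theta$, where $\Pi$ is an operator of the form
$$\Pi w(x)=\frac1q\sum_{i=1}^Mw(k_ix-y_i)$$
with positive integers $q,M,k_i$. This operator is bounded on $X$, and $\|\Pi w\|_1\le(M/q)\|w\|_1$.

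Fix $k$ with $\hat g(k)\ne0$. Choose $\varepsilon\le1/(8M)$ so small that, for $v\in X$, the bound $\|v-\Theta\|_{(\kappa)}\le\varepsilon$ implies $\Pi v\in O$ and $|\widehat{\Pi v}(k)|\ge|\hat g(k)|/2$. Take $p,u,v$ from Lemma \ref{stair}, and put $f=\Pi v$ and $h=1/(pq)$. Then $f\in O$, and $\sigma_n\ge|\hat g(k)|/2$. Since $S_n(\Pi u)$ takes values in $h\Z$,
$$\E\dist(S_n(f),h\Z)\le n\|\Pi(v-u)\|_1\le M\varepsilon h\le h/8 .$$
On the other hand, $\dist(\cdot,h\Z)$ has mean $h/4$ over each period, and the density of $\Nor(0,\sigma_n^2)$ has total variation at most $1/\sigma_n$. So the integral of $\dist(\cdot,h\Z)$ against this law is $h/4+O(h^2/\sigma_n)$. As $\dist(\cdot,h\Z)$ is $1$-Lipschitz and $h\to0$, we conclude that $\delta_n(f)\ge h/10\ge\ell_n/(20Bq)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b) and (c)]
First let $\kappa>7/6$ and $f=f_\kappa$, which lies in $\cF$. All terms in \eqref{gamma} are nonnegative, and $m(j,l)=j$ for $j\le n<l\le2n$. Hence
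$$\gamma_n\ge6H_n\,n\,(2n)^{-\kappa}(3n)^{-\kappa}=6^{1-\kappa}\rho_n .$$
In this range $\tau_n+\ell_n=o(\rho_n)$, and $\rho_n$ has the order of $r_n$. So (a) gives $\delta_n(f_\kappa)\ge c\,r_n$ for large $n$, which proves (b) and (c).

Now let $\kappa\le7/6$, so that $r_n=\ell_n$. The open ball $O\subset X$ of radius $1/10$ about $\frac95\cos x$ is contained in $\cF$. Thus (b) follows from Proposition \ref{open}. For (c), note that $\delta_n$ is continuous on $X$, because $|\delta_n(f)-\delta_n(g)|\le2V_n(f-g)^{1/2}$. The sets
$$\{f\in X:\ \delta_n(f)\le L\varepsilon_nr_n\text{ for all }n\ge2\},\qquad L=1,2,\dots,$$
are therefore closed, and by Proposition \ref{open} they have empty interior. By Baire's theorem, some $f\in O$ belongs to none of them.
\end{proof}

\section{Rates of convergence in total variation}\label{tv}

\begin{theorem}\label{tvthm}
\begin{enumerate}
\item[(a)] Let $\kappa>3/2$, $K\ge1$ and $f\in\cF(\kappa,K)$. There is $C=C(f,\kappa)$ such that, for $n\ge2$,
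$$\dTV\big(\cL_n,\Nor(0,\sigma_n^2)\big)\le Cr_n,\qquad \dTV\big(\cL_n,\Nor(0,\sigma^2)\big)\le Cn^{2-2\kappa}.$$
Both orders are attained by $f_\kappa$.
\item[(b)] There is a nonconstant real continuous $f$ of mean zero with $\|f\|_{(3/2)}<\infty$ such that $\cL_n$ is purely atomic for every $n$. In particular, $\dTV(\cL_n,\Nor(0,\sigma^2))=1$ for every $n$.
\end{enumerate}
\end{theorem}

In this section constants may depend on $f$. To remove the smoothing in \eqref{smooth}, we show that $\cL_n$ is almost invariant under very small translations. The device of splitting off a smooth component from independent summands is classical and goes back at least to Prokhorov \cite{Pro}. We make it available by resampling the eigenvalues within short arcs.

\begin{lemma}\label{shift}
Let $f$ be real, absolutely continuous and nonconstant. For all large $n$, all integers $M\ge n$ and all $y\in\R$, the laws of $S_n(f)+y$ and $S_n(f)$ have total variation distance at most $C(n^2/M+M|y|+e^{-cn})$.
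\end{lemma}

\begin{proof}
Divide $\T$ into $M$ equal arcs. Given $\theta=(\theta_1,\dots,\theta_n)$, let $\theta_1',\dots,\theta_n'$ be independent, with $\theta_k'$ uniform on the arc that contains $\theta_k$. The density of $\theta'$ arises from the density $P$ of $\theta$ by averaging over arcs in each variable in turn. In each variable $P$ is a trigonometric polynomial of degree less than $n$. So Bernstein's inequality in $L^1$ (see \cite[Ch.\ X, \S3]{Zyg}) gives $\|\partial_kP\|_1\le n\|P\|_1=n$. Each averaging is a contraction of $L^1$ and moves $P$ by at most $2\pi n/M$. Hence, at a cost of $Cn^2/M$, we may replace $S_n(f)$ by $S'=\sum_kf(\theta_k')$.

Choose $a>0$ such that $\{|f'-a|<a/40\}$ has positive measure. Call an arc \emph{good} if the average of $|f'-a|$ over it is at most $a/20$. As $M\to\infty$, the arc averages of $|f'-a|$ converge to $|f'-a|$ in $L^1$. So for large $M$ the union $\Gamma$ of the good arcs has measure at least $c$.

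Let $I=[x_0,x_1]$ be good, and put $\eta=2\pi a/M$ and $J=[f(x_0),f(x_0)+\eta]$. Then $\int_I|f'-a|\,dx\le\eta/20$, and so $|f(x_1)-f(x_0)-\eta|\le\eta/20$. For Borel sets $B$ we have
$$\int_I1_B(f(x))f'(x)\,dx=\int_{f(x_0)}^{f(x_1)}1_B(z)\,dz .$$
Consequently, the image under $f$ of the uniform law on $I$ is within distance $1/10$ in total variation of the uniform law on $J$. It therefore dominates a measure with density $(1_J-g)/\eta$, where $0\le g\le1_J$ and $\int g\le\eta/10$. The convolution of two such densities is at least $(1_J*1_{J'}-\eta/5)/\eta^2$, and this is at least $0.3/\eta$ on an interval of length $\eta$.

Let $\nu$ be the number of $\theta_k$ in $\Gamma$, and form $\lfloor\nu/2\rfloor$ pairs from these points. Given $\theta$, the pairs contribute independently to $S'$. The law of each contribution is a mixture that gives weight $0.3$ to a uniform law on an interval of length $\eta$. So, apart from a part of mass $0.7^{\lfloor\nu/2\rfloor}$, the conditional law of $S'$ is a convolution with the uniform law on $[0,\eta]$. Translation by $y$ thus moves it by at most $|y|/\eta+0.7^{\lfloor\nu/2\rfloor}$. Finally, Proposition \ref{weyl} and $1-x\le e^{-x}$ give
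$$\E\,0.7^{\lfloor\nu/2\rfloor}\le2\,\E\,0.9^{\nu}=2\det\big(I-\tfrac1{10}\mathsf T_n(1_\Gamma)\big)\le2\exp\big(-\tfrac1{10}\tr\mathsf T_n(1_\Gamma)\big)\le2e^{-cn}.$$
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tvthm}]
(a) As $\kappa>3/2$, the function $f$ is absolutely continuous, with $f'\in L^2(\T)$. Put $M=\lceil n^{2\kappa+2}\rceil$ and $U=n^{4\kappa+2}$, and write $\|\cdot\|$ for the total variation norm of a signed measure. Lemma \ref{shift} and \eqref{edge} give
$$\|\cL_n-\cL_n*\omega_U\|\le Cn^{-2\kappa},\qquad \|\cG_n-\cG_n*\omega_U\|\le C/U .$$
Every $\alpha\in(0,1)$ is admissible in Lemma \ref{tail}, and we choose it such that $T=n^{2\kappa}U$. By \eqref{smooth} and Lemmas \ref{small} and \ref{tail},
$$\|(\cL_n-\cG_n)*\omega_U\|\le C\Big(\int_{-U}^U\big(|\Delta|^2+|\Delta'|^2\big)dt\Big)^{1/2}\le C(\tau_n+U/T).$$
In view of \eqref{orders}, we obtain $\|\cL_n-\cG_n\|\le C\tau_n$.

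By \eqref{edge}, $\|\cG_n-\Nor(0,\sigma_n^2)\|$ is a fixed positive multiple of $|\gamma_n|/\sigma_n^3$. Moreover, $\|\Nor(0,\sigma_n^2)-\Nor(0,\sigma^2)\|$ lies between two positive multiples of $\sigma-\sigma_n$. The upper bounds now follow from $|\gamma_n|\le C\rho_n$ and \eqref{basic}. For $f_\kappa$ we have seen that $\gamma_n\ge c\rho_n$ and $\sigma-\sigma_n\ge cn^{2-2\kappa}$. Since $\tau_n=o(\rho_n)$ and $\rho_n=o(n^{2-2\kappa})$, both orders are attained.

(b) Take $\mu$ from Proposition \ref{IM}. It has no atoms, since $\hat\mu(j)\to0$. It is not Lebesgue measure, so it differs from one of its rotations $\mu'$. Let $f(x)=(\mu-\mu')([0,x])$ for $0\le x\le2\pi$, and subtract the mean. Then $f$ is continuous on $\T$ and nonconstant, and $\hat f(j)=O(|j|^{-3/2})$. The complement of the union of the supports of $\mu$ and $\mu'$ consists of countably many open arcs, and $f$ is constant on each of them. Almost surely all $\theta_k$ lie in these arcs. So $S_n(f)$ almost surely belongs to a fixed countable set.
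\end{proof}

\begin{thebibliography}{99}

\bibitem{And} J.~Andersson, \emph{On some power sum problems of Montgomery and Tur\'an}, arXiv:0706.4131.

\bibitem{AHMP} J.~Angst, R.~Herry, D.~Malicet and G.~Poly, \emph{Sharp total variation rates of convergence for fluctuations of linear statistics of $\beta$-ensembles}, arXiv:2403.17211.

\bibitem{BW} E.~Basor and H.~Widom, \emph{On a Toeplitz determinant identity of Borodin and Okounkov}, Integral Equations Operator Theory \textbf{37} (2000), 397--401.

\bibitem{BO} A.~Borodin and A.~Okounkov, \emph{A Fredholm determinant formula for Toeplitz determinants}, Integral Equations Operator Theory \textbf{37} (2000), 386--396.

\bibitem{BBM} J.~Bourgain, H.~Brezis and P.~Mironescu, \emph{$H^{1/2}$ maps with values into the circle: minimal connections, lifting, and the Ginzburg--Landau equation}, Publ. Math. IH\'ES \textbf{99} (2004), 1--115.

\bibitem{BD} N.~Bradinoff and M.~Duits, \emph{On Toeplitz determinants and CUE linear statistics with slow Fourier decay}, arXiv:2608.13182.

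\bibitem{Buf} A.~I.~Bufetov, \emph{The speed of convergence with respect to the Kolmogorov--Smirnov metric in the Soshnikov central limit theorem for the sine process}, arXiv:2412.20910.

\bibitem{CJL} K.~Courteaut, K.~Johansson and G.~Lambert, \emph{From Berry--Esseen to super-exponential}, arXiv:2204.03282.

\bibitem{DE} P.~Diaconis and S.~N.~Evans, \emph{Linear functionals of eigenvalues of random matrices}, Trans. Amer. Math. Soc. \textbf{353} (2001), 2615--2633.

\bibitem{DS} C.~D\"obler and M.~Stolz, \emph{A quantitative central limit theorem for linear statistics of random matrix eigenvalues}, arXiv:1205.5403.

\bibitem{GC} J.~S.~Geronimo and K.~M.~Case, \emph{Scattering theory and polynomials orthogonal on the unit circle}, J. Math. Phys. \textbf{20} (1979), 299--310.

\bibitem{J} K.~Johansson, \emph{On random matrices from the compact classical groups}, Ann. of Math. \textbf{145} (1997), 519--545.

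\bibitem{JL} K.~Johansson and G.~Lambert, \emph{Multivariate normal approximation for traces of random unitary matrices}, arXiv:2002.01879.

\bibitem{Katz} N.~M.~Katz, \emph{An estimate for character sums}, J. Amer. Math. Soc. \textbf{2} (1989), 197--200.

\bibitem{Kor} T.~W.~K\"orner, \emph{On the theorem of Iva\v sev-Musatov. I}, Ann. Inst. Fourier \textbf{27} (1977), no.~3, 97--115.

\bibitem{Pro} Yu.~V.~Prokhorov, \emph{A local theorem for densities}, Dokl. Akad. Nauk SSSR \textbf{83} (1952), 797--800.

\bibitem{RV} M.~Rudelson and R.~Vershynin, \emph{Smallest singular value of a random rectangular matrix}, Comm. Pure Appl. Math. \textbf{62} (2009), 1707--1739.

\bibitem{Webb} C.~Webb, \emph{Linear statistics of the circular $\beta$-ensemble, Stein's method, and circular Dyson Brownian motion}, arXiv:1507.08670.

\bibitem{Zyg} A.~Zygmund, \emph{Trigonometric Series}, Vol.~II, 2nd ed., Cambridge University Press, 1959.

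\end{thebibliography}

\end{document}
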